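# The Hilbert Space Contraction Factor for Variational-like Inclusions is Valid in Real $L^p$ for $p\ge15$ but not for $p\ne2$ Close to $2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the estimate $\operatorname{Lip}(I-g)\le\sqrt{1-2q+c\beta^2}$ for everywhere defined, $q$-strongly monotone and $\beta$-Lipschitz mappings on real semi-inner product spaces. The convergence criterion of Bhat and Zahoor for systems of generalized variational-like inclusions rests on this estimate, with $c=p-1$ in $L^p$, $p\ge2$. In the contraction range $\beta^2\le2q$, we show that the best constant in real $L^p$ is $c=1$ for $p\ge15$ and for $1<p\le15/14$. Further, we construct examples showing that, near $p=2$, it exceeds $1$ by a quantity of exact order $|p-2|$. We also prove that $c=1$ is valid in every real Banach space if $q\le1$ and $\beta\le5q/4$, and that $5/4$ cannot be replaced by a number larger than $\sqrt2$. Finally, we give the resulting convergence criteria, and a 2-uniformly smooth space in which the criterion with $c=1$ is false.

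*2020 Mathematics Subject Classification.* Primary 47H06, 47J22, 47A12.

*Keywords.* System of variational-like inclusions, Semi-inner product spaces, Constant of smoothness, Numerical radius, Iterative algorithm.

## 1. Introduction

In the resolvent operator technique, a variational inclusion is rewritten as a fixed point problem containing the mapping $I-g$, where $g$ is $q$-strongly monotone and $\beta$-Lipschitz continuous. The scope of the resulting algorithms therefore depends on an estimate of the form

$$\|x-y-(g(x)-g(y))\|\le\sqrt{1-2q+c\beta^2}\,\|x-y\|.\tag{1.1}$$

In Hilbert spaces, (1.1) holds with $c=1$, and its use goes back to Zarantonello [14].

In 2014, Sahu et al. [11] studied variational inclusions in semi-inner product spaces by means of the inequality of Xu [13], which gives (1.1) with $c$ equal to the constant of smoothness. In 2017, Bhat and Zahoor [1] used this estimate for a system involving $(H,\varphi)$-$\eta$-monotone operators. Their corollaries for $L^p(\mathbb R)$, $p\ge2$, have $c=p-1$. They therefore require $\beta<2/(p-1)$, and exclude even $g=I$ when $p\ge3$.

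More recently, Davydov et al. [4, Lemma 19] obtained the bound $e^{-q}+e^\beta-1-\beta$ for arbitrary norms on $\mathbb R^n$, and better bounds for weighted $\ell^1$ and $\ell^\infty$ norms. These are the closest estimates known to us, and they do not give $c=1$ in $L^p$ for $1<p<\infty$, $p\neq2$. That real $L^p$ spaces behave differently from Hilbert spaces in related questions was shown by Glück [5] for contraction semigroups, and by Martín, Merí and Popov [10] for the numerical radius.

Motivated by these works, we ask how far $c$ can be lowered. For mappings defined on the whole space, and for $\beta^2\le2q$, we prove the following.

- In real $L^p$ with $p\ge15$ or $1<p\le15/14$, the best constant is $c=1$ (Theorem 3.1).
- For $p\neq2$ close to $2$, the value $c=1$ is false, and the best constant is $1+\Theta(|p-2|)$ (Theorem 3.2).
- In every real Banach space, $c=1$ is valid if $q\le1$ and $\beta\le5q/4$ (Theorem 3.3).

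Thus $p-1$ has the right order as $p\downarrow2$, but the best constant is not monotone in $p\ge2$: it leaves $1$ and later returns to it. The third result is a relative of Sinclair's theorem [12] on hermitian elements. The idea of proving such an exact bound by power series with positive coefficients appears in Bonsall and Crabb [3]. In Section 4, we apply the estimates to the algorithm of [1] and show that the constant cannot be dropped in all 2-uniformly smooth spaces.

## 2. Preliminaries and Basic Results

Throughout, Banach spaces are real, $1<p<\infty$ and $p'=p/(p-1)$.

**Definition 2.1.** (Lumer [8]) *A semi-inner product on a Banach space $X$ is a mapping $[\cdot,\cdot]:X\times X\to\mathbb R$, linear in the first argument, with $[x,x]=\|x\|^2$ and $|[x,y]|\le\|x\|\|y\|$. The numerical radius of a bounded linear operator $K$ is $v(K)=\sup_{\|x\|=1}|[Kx,x]|$.*

**Example 2.2.** *On $L^p(\mu)$ the semi-inner product is $[x,y]=\|y\|^{2-p}\int x\,j(y)\,d\mu$, where $j(t)=|t|^{p-2}t$.*

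**Definition 2.3.** *For $0<q\le\beta$, the class $\mathcal G_X(q,\beta)$ consists of all $g:X\to X$ such that*
$$[g(x)-g(y),x-y]\ge q\|x-y\|^2,\qquad\|g(x)-g(y)\|\le\beta\|x-y\|,\quad\forall x,y\in X.$$

**Lemma 2.4.** (Lumer and Phillips [9]) *A bounded linear operator $A$ satisfies $[Ax,x]\ge q\|x\|^2$ for all $x$ if and only if $\|e^{-tA}\|\le e^{-qt}$ for all $t\ge0$. In particular, this property passes to adjoints and does not depend on the semi-inner product.*

The next lemma reduces (1.1) to linear operators. It uses the smoothing method of Lindenstrauss [6].

**Lemma 2.5.** *Let $g\in\mathcal G_X(q,\beta)$ and $x_0,y_0\in X$. Then there is a linear $A\in\mathcal G_{X^*}(q,\beta)$ with*
$$\|x_0-y_0-(g(x_0)-g(y_0))\|\le\|I-A\|\,\|x_0-y_0\|.$$

*Proof.* Let $z(t)$ be the difference of the solutions of $u'=-g(u)$ starting at $x$ and $y$. For almost every $t$ we have $\|z\|\,\|z\|'=[z',z]\le-q\|z\|^2$, so $\|z(t)\|\le e^{-qt}\|x-y\|$. Applying a norming functional and differentiating at $t=0$, we get

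$$f(g(x)-g(y))\ge q\|x-y\|\quad\text{whenever }\|f\|=1,\ f(x-y)=\|x-y\|.\tag{2.1}$$

Let $E$ be a finite-dimensional subspace containing $x_0,y_0$. Convolve $g|_E$ with a smooth probability density on $E$ supported in the $\varepsilon$-ball. The resulting smooth map $g_\varepsilon:E\to X$ is $\beta$-Lipschitz, satisfies (2.1), and is within $\beta\varepsilon$ of $g$. Put
$$L_{E,\varepsilon}=\int_0^1Dg_\varepsilon(y_0+t(x_0-y_0))\,dt,\qquad(Af)(h)=\lim f(L_{E,\varepsilon}h),$$
where the limit is taken along an ultrafilter on which $E$ exhausts $X$ and $\varepsilon\to0$. Then $A$ is linear on $X^*$, $\|A\|\le\beta$, and $(Af)(x_0-y_0)=f(g(x_0)-g(y_0))$. This gives the stated inequality.

If a unit functional $f$ attains its norm, (2.1) gives $\|f+tAf\|\ge1+tq$ for $t>0$. Such functionals are dense in the unit sphere by the Bishop–Phelps theorem [2]. Hence $\|(I+tA)^{-1}\|\le(1+tq)^{-1}$ for small $t>0$, and so $\|e^{-tA}\|\le e^{-qt}$ for all $t\geq0$. □

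A bound $\|K\|\le C_p\,v(K)$ on real $L^p$, $p\ne2$, was proved in [10]. We need $C_p\le2$, which we obtain by testing on random vectors.

**Lemma 2.6.** *Let $p\ge15$. Every bounded linear operator $K$ on $L^p(\mu)$ satisfies*
$$\|K\|\le(100p^2)^{1/p}\,v(K)\le2v(K).$$

*Proof.* Compression by the averaging projection onto the span of finitely many disjoint indicator functions does not increase $v(K)$, and the norms of these compressions have supremum $\|K\|$. So let $K$ be a matrix on $\ell^p_N$ with $v(K)\le1$. Denote its diagonal entries by $k_i\in[-1,1]$ and its off-diagonal part by $K_0$.

Define
$$\mathcal H(s,t)=\inf\{\mathbb E|\xi|^p:\ \mathbb E\xi=s,\ \mathbb Ej(\xi)=t\},$$
where $\xi$ ranges over finitely valued real random variables. Mixing distributions shows that $\mathcal H$ is convex. Put $\omega=2^{1-p}$ and
$$h=3(1+\omega)^{p-1}(1-2\omega)^{-p}<3.01.$$
Consider multiples of the variable taking the values $1,-2$ with probabilities in the ratio $1:\omega$, and of the variable taking the values $1,-\frac12$ with probabilities $\frac13,\frac23$. They give, respectively,
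$$\mathcal H(s,0)\le h|s|^p,\qquad\mathcal H(0,t)\le h^{p'-1}|t|^{p'}.$$
By convexity with weights $1/p'$ and $1/p$, and since $(p')^{p-1}\le e$,

$$\mathcal H(s,t)\le eh|s|^p+\gamma|t|^{p'},\qquad\gamma=(hp)^{p'-1}\ge1.\tag{2.2}$$

Let $\xi_i$ be independent, with $\mathbb E\xi_i=x_i$ and $\mathbb Ej(\xi_i)=z_i$. Take expectations in $\langle K\xi,j(\xi)\rangle\le\sum|\xi_i|^p$, and then repeat the argument for $-K$ and $-z$. We obtain
$$\langle K_0x,z\rangle\le\sum_i(1-k_i)\mathcal H(x_i,z_i),\qquad\langle K_0x,z\rangle\le\sum_i(1+k_i)\mathcal H(x_i,-z_i).$$
Apply the first inequality to the part of $z$ where $k_i\ge0$, and the second to the remaining part. By (2.2),
$$\begin{aligned}\langle Kx,z\rangle&\le\sum_i\Big\{(1-|k_i|)\big(eh|x_i|^p+\gamma|z_i|^{p'}\big)+(1+|k_i|)h|x_i|^p+|k_i||x_iz_i|\Big\}\\&\le(e+1)h\|x\|_p^p+\gamma\|z\|_{p'}^{p'}.\end{aligned}$$
For the last step, each summand is affine in $|k_i|$. The case $k_i=0$ is an equality, and the case $|k_i|=1$ follows from Young's inequality.

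Normalize $x$ and $z$ so that the two terms on the right equal $1/p$ and $1/p'$. This gives
$$\|K\|^p\le p(e+1)h\,(p'\gamma)^{p-1}\le e(e+1)h^2p^2<100p^2.$$
Finally, $100p^2\le2^p$ for $p\ge15$. □

**Lemma 2.7.** *Let $A\in\mathcal G_X(q,\beta)$ be linear, $\beta^2\le2q$, $m=(\beta+q)/2$ and $d=(\beta-q)/2$. If $\|A-mI\|\le2d$, then $\|I-A\|^2\le1-2q+\beta^2$.*

*Proof.* We have $q\le2$, $d\le1/4$ and $1-2q+\beta^2=(1-q)^2+4md$.

*Case I: $m\ge1$.* Here $\|I-A\|\le q-1+3d$. This suffices, since $6(q-1)+9d\le4m$ is equivalent to $2q+5d\le6$.

*Case II: $1/2\le m<1$.* Here $\|I-A\|\le1-q+d$. This suffices, since $2(1-q)+d\le4m$ is equivalent to $2+3d\le6m$.

*Case III: $m<1/2$.* Let $G(t)=(1-e^{-mt})/m$ and $F(z)=\int_0^tG(t-u)e^{-uz}\,du$. Then
$$e^{-tz}-1+zG(t)=z(z-m)F(z),$$
because both sides solve $W''+mW'=z(z-m)e^{-tz}$ in $t$ with zero initial data. Choose $t$ with $G(t)=1$. Using the identity at $z=A$ and at $z=q$, we get

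$$\|I-A\|\le e^{-tq}+2d\beta F(q)=1-q+d(2\beta-q)F(q).\tag{2.3}$$

Moreover,
$$F(q)\le\int_0^tG(u)\,du=\frac12+\frac m3+\frac{m^2}4+\cdots\le\frac{1+1.1m}2,$$
since the series is convex on $[0,1/2]$ and equals $4\log2-2<0.775$ at $1/2$. With $k=q/\beta$ we have $\beta\le2k$, and so $m\le k+k^2$. Also $(1-k/2)(1+1.1k+1.1k^2)\le1+k$ on $[0,1]$. Hence $(2\beta-q)F(q)\le2m$. Now (2.3) and $md\le\beta^2/4\le q$ give
$$\|I-A\|^2\le(1-q+2md)^2\le(1-q)^2+4md.\qquad\square$$

**A Family of Entire Functions:**

The rest of this section is needed only for Theorem 3.3.

**Definition 2.8.** *Put $T_\alpha(\zeta)=\cos\alpha+\zeta\sin\alpha$. For a nonzero vector $a=(a_1,\dots,a_k)$ with $a_l\ge0$ and $|a|=\sum a_l<\pi$, let $\tau=\pi-|a|$ and*
$$E_a(y)=e^{i\tau y}\prod_lT_{a_l}(iy)=C_a(y)+iD_a(y),$$
*where $C_a,D_a$ are entire and real on $\mathbb R$. Let $\mathcal P$ be the set of even power series with nonnegative coefficients and radius of convergence greater than $1$. We write $a\prec b$ if $E_b=PE_a-Q$ for some $P,Q\in\mathcal P$ with $P\ne0$.*

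The relation $\prec$ is transitive, and zero entries do not affect $E_a$. A single angle is regarded as a vector of length one. Write $s_l=\sin a_l$ and $N_l=\cos^2a_l+y^2s_l^2$. For $y>0$, the argument $\Phi=\tau y+\sum\arg T_{a_l}(iy)$ of $E_a$ satisfies

$$\Phi(1)=\pi,\qquad\frac{\partial\Phi}{\partial y}=\tau+\sum_l\frac{s_l\cos a_l}{N_l},\qquad\frac{\partial\Phi}{\partial a_l}=\frac{y(1-y^2)s_l^2}{N_l}.\tag{2.4}$$

**Lemma 2.9.** *We have $\partial\Phi/\partial y>0$ on $[1,\infty)$. If $1=y_1<y_2<\cdots$ are defined by $\Phi(y_n)=n\pi$, then*
$$D_a(y)=D_a'(0)\,y\prod_{n\ge1}(1-y^2/y_n^2),\qquad D_a'(0)>0.$$
*The sums $S_j(a)=\sum_ny_n^{-2j}$, $j\ge1$, may be differentiated termwise in $a$.*

*Proof.* The first claim is clear if all $a_l\le\pi/2$. Otherwise, say $a_1=\pi-\psi$ with $\psi=\tau+\sum_{l\ge2}a_l<\pi/2$. Then $N_1\ge N_l\ge1$ for $y\ge1$, and $\sin\psi\cos\psi<\tau+\sum_{l\ge2}s_l\cos a_l$. The claim follows from (2.4).

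Discard the zero entries. As $|y|\to\infty$,
$$D_a(y)=s_1\cdots s_k\,y^k\Big(\sin(\tau y+k\pi/2)+O\big(e^{\tau|\operatorname{Im}y|}/|y|\big)\Big).$$
Let $\tau r+k\pi/2=(n+\frac12)\pi$ with $n$ large. By Rouché's theorem, $D_a$ has $2n+1$ zeros in $|y|<r$. Since $\Phi(r)=(n+\frac12)\pi+o(1)$, these are $0,\pm y_1,\dots,\pm y_n$. As $D_a$ is odd and of exponential type, Hadamard's theorem gives the product. Also $D_a>0$ just to the left of $1$, so $D_a'(0)>0$.

Finally, $y_n\ge n-k$, and (2.4) gives $\partial y_n/\partial a_l=O(y_n)$ locally uniformly in $a$. This justifies termwise differentiation. □

In particular, $S_1(a)=-D_a'''(0)/(6D_a'(0))$ is an explicit smooth function of $a$.

**Lemma 2.10.** *(i) $S_1$ is strictly decreasing in each entry, and $S_1(|a|)\le S_1(a)$.*

*(ii) If $0<\delta<\pi$ and $S_1(\delta)\le S_1(a)$, then $a\prec\delta$.*

*Proof.* Along a smooth path $a(t)$, $0\le t\le1$, on which only $a_1,a_2$ vary, (2.4) gives
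$$\dot\Phi=\frac{y(1-y^2)\ell(y^2)}{N_1N_2},\qquad\ell(U)=\dot a_1s_1^2+\dot a_2s_2^2+(U-1)(\dot a_1+\dot a_2)s_1^2s_2^2.$$
For $n\ge2$, $\dot y_n$ has the sign of $\ell(y_n^2)$. Taking $(\dot a_1,\dot a_2)=(1,0)$ and $(1,-1)$, we find

$$\partial_1S_1<0\ \text{ if }a_1>0,\qquad\partial_1S_1\le\partial_2S_1\ \text{ if }a_1\ge a_2.\tag{2.5}$$

This proves (i).

Call the path *admissible* if, at each time, either $\ell$ is a nonnegative constant, or $\ell$ is nonincreasing and $\dot S_1=0$. We claim that then $a(0)\prec a(1)$.

In the second case $\sum\dot y_ny_n^{-3}=0$. So either $\ell=0$, or $\ell(U)$ is a positive multiple of $U_*-U$ with $U_*>y_2^2$. For such $\ell$,
$$\sum_n\dot y_ny_n^{-2j-1}\ge U_*^{1-j}\sum_n\dot y_ny_n^{-3}=0.$$
Thus, in both cases, every $S_j$ is nonincreasing and $\ell(y^2)/(1-y^2/y_2^2)\in\mathcal P$. By Lemma 2.9, the functions
$$P_t=\frac{D_{a(1)}}{D_{a(t)}}=\frac{D'_{a(1)}(0)}{D'_{a(t)}(0)}\exp\sum_{j\ge1}\frac{S_j(a(t))-S_j(a(1))}j\,y^{2j},$$
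$$Q_t=\frac{|E_{a(t)}|^2\dot\Phi}{D_{a(t)}}=\frac{\ell(y^2)\prod_{l\ge3}N_l}{D_{a(t)}'(0)\prod_{n\ge2}(1-y^2/y_n^2)}$$
belong to $\mathcal P$, with radius at least $\min_ty_2(a(t))>1$. Differentiate $C_a/D_a=\cot\Phi$ in $t$ for $0<y<1$, and integrate. This gives
$$E_{a(1)}=P_0E_{a(0)}-\int_0^1P_tQ_t\,dt,$$
which proves the claim.

Now let $a_1$ be the largest entry. Lower $a_2$ to $0$, and raise $a_1$ so that $S_1$ remains constant. By (2.5), the required $a_1$ exists between its initial value and the value which preserves $a_1+a_2$. It depends smoothly on $a_2$ by the implicit function theorem, and (2.5) gives $\dot a_1+\dot a_2\le0$. So this path is admissible.

Removing all the other entries in this way, we reach a single angle $\delta_*$ with $S_1(\delta_*)=S_1(a)$. By (i), $\delta_*\le\delta$. The path raising $\delta_*$ to $\delta$ is admissible too, and (ii) follows. □

## 3. Formulation of the Problem and the Best Constant

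Let $c(X)$ be the least $c$ such that (1.1) holds for all $g\in\mathcal G_X(q,\beta)$ with $\beta^2\le2q$. The mappings $g=qI$ show that $c(X)\ge1$. The restriction $\beta^2\le2q$ loses nothing in applications, since otherwise the factor in (1.1) exceeds $1$. The estimate used in [1], together with Lemma 2.5 for $p<2$, gives

$$1\le c(L^p)\le\max\{p,p'\}-1.\tag{3.1}$$

**Theorem 3.1.** *Let $p\ge15$ or $1<p\le15/14$, let $X=L^p(\mu)$ be real, and let $g\in\mathcal G_X(q,\beta)$ with $\beta^2\le2q$. Then (1.1) holds with $c=1$.*

*Proof.* By Lemma 2.5, taking an adjoint if necessary, it suffices to treat a linear $A\in\mathcal G_{L^p}(q,\beta)$ with $p\ge15$. For unit vectors we have $q\le[Ax,x]\le\beta$. Hence $v(A-mI)\le d$ in the notation of Lemma 2.7. Lemma 2.6 gives $\|A-mI\|\le2d$, and Lemma 2.7 completes the proof. □

Now we show that the conclusion fails for $p\ne2$ close to $2$.

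**Theorem 3.2.** *There are $\varepsilon_0,c_0>0$ with the following property. For $0<|p-2|<\varepsilon_0$, there is a linear $A\in\mathcal G_{L^p(\mathbb R)}(q_p,\beta_p)$ such that $\beta_p^2<2q_p<2$ and*
$$\|I-A\|^2>1-2q_p+(1+c_0|p-2|)\beta_p^2.$$
*Moreover, $\beta_p/q_p\to\sqrt2$ as $p\to2$. In view of (3.1), $c(L^p(\mathbb R))-1$ has exact order $|p-2|$ as $p\to2$.*

*Proof.* *Step 1: a periodic function.* For $0<q<1$, write $1-q(1+i)=Re^{-i\psi}$ with $0<\psi<\pi/2$. As $q\to1$, we have $R\to1$ and $\psi\to\pi/2$. Since $\pi>3$, we can fix $q<1$ with
$$R^2\psi>q+\pi q^2/6.$$
Let $u$ be a right-continuous step function with jumps $\pi/3$ at the points congruent to $0,\pi/4,\pi/2$ modulo $\pi$. Then $u(\phi)-\phi$ is $\pi$-periodic. Choose $\phi_0$ with $[\phi_0-\psi,\phi_0]\subset(\pi/2,\pi)$. For periodic $f\in C^1$, put
$$\Gamma(f)=R^2\big(f(\phi_0-\psi)-f(\phi_0)\big)+q\min f'-2q^2\max_\phi\big(f(\phi+\pi/4)-f(\phi)\big).$$
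Every Fejér mean $f$ of $u(\phi)-\phi$ satisfies $f'\ge-1$ and $f(\phi+\pi/4)-f(\phi)\le\pi/12$. As the order of the mean grows, $f(\phi_0-\psi)-f(\phi_0)\to\psi$. So we can fix a $\pi$-periodic trigonometric polynomial $f$ with $\Gamma(f)>0$.

*Step 2: realizing $f$ by an $L^p$ norm.* The function $k(t)=\cos^2t\,\log|\cos t|$ is $C^1$. From
$$\log|\cos t|=-\log2+\sum_{n\ge1}\frac{(-1)^{n+1}}n\cos2nt,$$
we see that the coefficient of $\cos2nt$ in $k$ is $(-1)^n/(2n(n^2-1))\ne0$ for $n\ge2$. Hence there is a real trigonometric polynomial $\rho$, with frequencies in $\{4,6,8,\dots\}$, such that
$$f(\phi)=\frac1{2\pi}\int_0^{2\pi}k(t-\phi)\rho(t)\,dt+f_2(\phi),$$
where $f_2$ is a combination of $1,\cos2\phi,\sin2\phi$. Fix $\sigma>0$ with $1+\sigma\rho>0$. Let $\nu$ give mass $(1+\sigma\rho(t))/N$ to each of the $N$ points $t=2\pi l/N$. Denote the inner product and norm of $L^2(\nu)$ by $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

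For large $N$, the functions $x_\phi(t)=\sqrt2\cos(t-\phi)$ satisfy $\langle x_\phi,x_\chi\rangle=\cos(\phi-\chi)$. They form the unit circle of a plane $\Pi$. Choose a symmetric operator $Q$ with $\langle Qx_\phi,x_\phi\rangle=\sigma f_2(\phi)$, and put
$$\|x\|_\varepsilon=\|(I+\varepsilon Q)x\|_{L^{2+\varepsilon}(\nu)}.$$
For small $\varepsilon>0$, this space is isometric to $\ell_N^{2+\varepsilon}$. Expanding first in the exponent and then substituting $(I+\varepsilon Q)x$, we get

$$\log\|x\|_\varepsilon=\log|x|+\varepsilon V(x)+o(\varepsilon)\tag{3.2}$$

in $C^1$ on compact sets not containing $0$. Here $V$ is homogeneous of degree zero, and
$$V(x)=\frac12\int x(t)^2\log|x(t)|\,d\nu(t)+\langle Qx,x\rangle\qquad\text{for }|x|=1.$$
The expansion holds in $C^1$ because $\partial_p(|t|^{p-2}t)$ is jointly continuous, including at $t=0$.

The function $f_N(\phi)=V(x_\phi)$ equals $\int k(t-\phi)\,d\nu(t)+\sigma f_2(\phi)$ plus a constant. By convergence of Riemann sums, it tends to $\sigma f$ in $C^1$ modulo constants. Fix $N$ with $\Gamma(f_N)>0$.

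*Step 3: the operator.* Define $A$ by
$$Ax_\phi=\sqrt2\,q\,x_{\phi+\pi/4}=qx_\phi+q\,\partial_\phi x_\phi,\qquad A=\tfrac65qI\ \text{ on }\Pi^\perp.$$
Then $\langle Ax,x\rangle\ge q|x|^2$ and $|Ax|\le\sqrt2q|x|$, with equality in each case exactly on $\Pi$. Also $(I-A)x_\phi=Rx_{\phi-\psi}$.

Let $p=2+\varepsilon$, and let $q_p,\beta_p$ be the best constants of $A$ for $\|\cdot\|_\varepsilon$. Note that $[Ax,x]/\|x\|_\varepsilon^2$ is the derivative of $\log\|\cdot\|_\varepsilon$ at $x$ in the direction $Ax$. On a compact set, the first-order change of a maximum or minimum is determined by the points where the unperturbed extremum is attained. Therefore (3.2) gives, as $\varepsilon\downarrow0$,
$$\begin{aligned}q_p&=q+\varepsilon q\min f_N'+o(\varepsilon),\\\beta_p&=\sqrt2q\Big(1+\varepsilon\max_\phi\big(f_N(\phi+\pi/4)-f_N(\phi)\big)\Big)+o(\varepsilon),\\\|I-A\|_\varepsilon&\ge R\Big(1+\varepsilon\big(f_N(\phi_0-\psi)-f_N(\phi_0)\big)\Big)+o(\varepsilon).\end{aligned}$$
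Since $R^2=1-2q+2q^2$, it follows that
$$\|I-A\|_\varepsilon^2-(1-2q_p+\beta_p^2)\ge2\varepsilon\,\Gamma(f_N)+o(\varepsilon).$$
This proves the assertion on $\ell^p_N$ for $p>2$. The space $L^p(\mathbb R)$ is isometric to $L^p(\mathbb R;\ell_N^p)$, on which $A$ acts pointwise with the same constants. For $p<2$, take adjoints. □

The next theorem applies to all $p$, and needs no smoothness of the space.

**Theorem 3.3.** *Let $X$ be any real Banach space with a semi-inner product, and let $g\in\mathcal G_X(q,\beta)$ with $q\le1$ and $\beta\le5q/4$. Then (1.1) holds with $c=1$. The number $5/4$ cannot be replaced by any number larger than $\sqrt2$.*

*Proof.* The last assertion follows from Theorem 3.2. For the first, Lemma 2.5 allows us to assume that $g=A$ is linear. By a limiting argument, we may also assume $q<\beta$. Put
$$\cos\theta=q/\beta,\qquad w=\frac{A-qI}{\beta\sin\theta},\qquad R=\sqrt{1-2q+\beta^2}.$$
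Then $0<\theta\le\theta_0:=\arctan(3/4)$, $\|T_\theta(w)\|\le1$, and $\|e^{-tw}\|\le1$ for $t\ge0$. Every spectral value $\zeta$ of $w$ has $\operatorname{Re}\zeta\ge0$ and $|T_\theta(\zeta)|\le1$, so $|\zeta|\le1$. Since $q\le1$, we have $I-A=-RT_\delta(w)$ for some $\delta\in[\pi/2,\pi)$. We must prove that $\|T_\delta(w)\|\le1$.

Let $\mathcal A$ be the closed commutative algebra generated by $I$ and $w$. Call $\alpha\in(0,\pi)$ *good* if
$$T_\alpha(w)=\sum_{j\ge0}B_jw^j,\qquad B_j\in\mathcal A,\quad\|B_j\|\le b_j,$$
where the majorant $G(y)=\sum b_jy^j$ has radius greater than $1$, $G(1)=1$ and $G'(1)<\sin^2\alpha$. The angle $\theta$ is good, with $G=1$.

*Step 1: if $a_1,\dots,a_k$ are good, $0<\delta\le|a|<\pi$ and $S_1(\delta)\le S_1(a)$, then $\delta$ is good.* By Lemma 2.10, $E_\delta=PE_a-Q$. Substituting $y=-iw$, we obtain
$$T_\delta(w)=P(-iw)\,e^{-(|a|-\delta)w}\prod_lT_{a_l}(w)-Q(-iw)\,e^{-(\pi-\delta)w}.$$
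As $P,Q$ are even, this gives an expansion in $\mathcal A$ with majorant $G=P\prod G_l+Q$, where $G_l$ is the majorant for $a_l$. The value of $E_\delta=PE_a-Q$ at $y=1$, and the real part of its derivative there, give
$$P(1)+Q(1)=1,\qquad P'(1)+Q'(1)+P(1)\sum_l\sin^2a_l=\sin^2\delta.$$
Since $P(1)>0$, we get $G(1)=1$ and $G'(1)<\sin^2\delta$. In particular, by Lemma 2.10(i), a sum of good angles is good if it is less than $\pi$.

*Step 2: every angle in $[\pi/2,\pi)$ is good.* For $k$ entries equal to $\alpha$, with $t=\tan\alpha$ and $\tau=\pi-k\alpha$, Taylor expansion gives
$$S_1(\alpha,\dots,\alpha)=\frac{\tau^3/6+kt\tau^2/2+\binom k2t^2\tau+\binom k3t^3}{\tau+kt}.$$
For a single angle $\delta=\pi-\psi$, it gives
$$S_1(\delta)=\frac{\psi^2(3\sin\psi-\psi\cos\psi)}{6(\sin\psi-\psi\cos\psi)}.$$
The following values are correct to within $10^{-4}$.

| $k$ | $\alpha$ | $S_1(\alpha,\dots,\alpha)$ | $\delta$ | $S_1(\delta)$ |
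|---|---|---|---|---|
| 6 | 25° | 1.2474 | 90° | 1.2337 |
| 5 | 30° | 1.1991 | 99° | 1.1915 |
| 4 | 32° | 1.2492 | 90° | 1.2337 |
| 4 | 34° | 1.2103 | 96° | 1.2052 |
| 4 | 35° | 1.1907 | 102° | 1.1782 |
| 4 | 36° | 1.1710 | 105° | 1.1653 |
| 4 | $\theta_0$ | 1.1540 | 108° | 1.1528 |
| 3 | $\theta_0$ | 1.2747 | 90° | 1.2337 |

By Step 1 and monotonicity of $S_1$, each row says that if $\vartheta\le\alpha$ is good, then all angles in $[\delta,k\vartheta]$ are good. Some multiple $\vartheta$ of $\theta$ lies in $[18^\circ,\theta_0]$, and it is good. The table gives the following intervals of good angles:

- $[90^\circ,6\vartheta]$, if $18^\circ\le\vartheta\le25^\circ$;
- $[90^\circ,4\vartheta]\cup[99^\circ,5\vartheta]$, if $25^\circ\le\vartheta\le30^\circ$;
- $[90^\circ,3\vartheta]\cup[3\vartheta,4\vartheta]$, if $30^\circ\le\vartheta\le\theta_0$.

In each case they cover $[90^\circ,90^\circ+\vartheta]$. Adding $\vartheta$ repeatedly completes this step.

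*Step 3: $\|w\|\le1$.* Since $\pi/2$ is good, $w=\sum B_jw^j$ with $G(1)=1$ and $G'(1)<1$. The mapping $\xi\mapsto\sum B_j\xi^j$ is therefore a contraction of the closed unit ball of $\mathcal A$. Let $\xi$ be its fixed point. Then $w-\xi=Z(w-\xi)$, where
$$Z=\sum_{j\ge1}B_j\sum_{l<j}w^l\xi^{j-1-l}.$$
On a commutative Banach algebra, the spectral radius is a continuous submultiplicative seminorm. So $Z$ has spectral radius at most $G'(1)<1$. Hence $w=\xi$, and $\|w\|\le1$.

Consequently $\|T_\delta(w)\|\le1$ for every good $\delta$, and Step 2 completes the proof. □

## 4. Iterative Algorithm and Convergence Criteria

The system of Bhat and Zahoor [1] is to find $(x,y)\in X\times X$ such that

$$\begin{cases}0\in N_1(g_1(x)-F_1(x,y))+M_1(g_1(x),x),\\0\in N_2(g_2(y)-F_2(x,y))+M_2(g_2(y),y).\end{cases}\tag{4.1}$$

In this section we use their notation. The mappings $M_i$ and their approximations $M_i^n$ go from $X\times X$ to $2^X$, and all other mappings are single-valued. Fix $\rho_1,\rho_2>0$ and put
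$$W_1(x,y)=H_1(g_1(x))-\rho_1\varphi_1N_1(g_1(x)-F_1(x,y)),$$
$$W_2(x,y)=H_2(g_2(y))-\rho_2\varphi_2N_2(g_2(y)-F_2(x,y)).$$
For $i\in\{1,2\}$, we make the following assumptions.

(A1) $g_i\in\mathcal G_X(q_i,\beta_i)$, $N_i$ is $r_i$-Lipschitz, and $\varphi_i$ is additive, injective and $\theta_i$-Lipschitz. Further, $F_1$ is $\zeta_1'$-Lipschitz in $y$, and $F_2$ is $\zeta_2'$-Lipschitz in $x$.

(A2) $\|\eta_i(u,v)\|\le\tau_i\|u-v\|$, and $H_i$ is continuous with $[H_iu-H_iv,\eta_i(u,v)]\ge\gamma_i\|u-v\|^2$, where $\gamma_i>0$.

(A3) $W_1$ is $\lambda_1^{-1}$-Lipschitz in $x$, and $W_2$ is $\lambda_2^{-1}$-Lipschitz in $y$. This follows from the cocoercivity assumed in [1].

(A4) For $M=M_i$ or $M_i^n$ and every $z$, we have $[\varphi_im-\varphi_im',\eta_i(u,u')]\ge0$ whenever $m\in M(u,z)$ and $m'\in M(u',z)$. Further, $H_i+\rho_i\varphi_i\circ M(\cdot,z)$ is onto. Its inverse is denoted by $J_{i,z}$ or $J^n_{i,z}$.

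(A5) For each fixed $z$, every point of the graph of $M_i(\cdot,z)$ is a limit of points of the graphs of $M_i^n(\cdot,z)$. Further, $z\mapsto J^n_{i,z}(u)$ is $s_i$-Lipschitz for all $n$ and $u$.

The last requirement is condition (3.7)–(3.8) of [1], imposed on the approximations. It is not stated in [1, Theorem 4.2]. We include it because one has to compare resolvents at $x_n$ and at the solution before convergence is known. If $M_i^n$ does not depend on its second argument, then $s_i=0$.

**Iterative Algorithm 4.1.** (Bhat and Zahoor [1]) *Given $x_0\in X$ and $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, compute $y_n$ and $x_{n+1}$ from*
$$g_2(y_n)=J^n_{2,y_n}W_2(x_n,y_n),$$
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big\{x_n-g_1(x_n)+J^n_{1,x_n}W_1(x_n,y_n)\big\}.$$

Put $\kappa_i=s_i+\tau_i/(\gamma_i\lambda_i)$ and $\kappa_i'=\tau_i\rho_i\theta_ir_i\zeta_i'/\gamma_i$. The next theorem is the contraction argument of [1], arranged so that any bound for $I-g_1$ can be inserted.

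**Theorem 4.2.** *Let $X$ be a real Banach space with a semi-inner product, let (A1)–(A5) hold, and let $I-g_1$ be $\Lambda$-Lipschitz. If*

$$q_2>\kappa_2,\qquad k:=\Lambda+\kappa_1+\frac{\kappa_1'\kappa_2'}{q_2-\kappa_2}<1,\tag{4.2}$$

*then (4.1) has a unique solution, and Iterative Algorithm 4.1 is well defined and converges strongly to it.*

*Proof.* If $v,v'$ are values of one resolvent at $u,u'$, then (A2) and (A4) give
$$\gamma_i\|v-v'\|^2\le[u-u',\eta_i(v,v')]\le\tau_i\|u-u'\|\|v-v'\|.$$
So all resolvents are single-valued and $\tau_i/\gamma_i$-Lipschitz.

Let $u=H_iv+\rho_i\varphi_im$ with $m\in M_i(v,z)$. Choose $(v_n,m_n)\to(v,m)$ as in (A5). Then $u_n=H_iv_n+\rho_i\varphi_im_n\to u$ and $v_n=J^n_{i,z}u_n$. Hence $J^n_{i,z}u\to J_{i,z}u$.

As in Lemma 2.5, the flow of $u'=v-g_2(u)$ is a strict contraction, so it has an equilibrium for every $v$. Thus $g_2$ is bijective, and its inverse is $q_2^{-1}$-Lipschitz. By the contraction principle, the equation $g_2(y)=J^n_{2,y}W_2(x,y)$ has a unique solution $Y^n(x)$. The mapping $Y^n$ is $\kappa_2'/(q_2-\kappa_2)$-Lipschitz and converges pointwise to the corresponding mapping $Y$ for $M_2$.

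Therefore
$$S^n(x)=x-g_1(x)+J^n_{1,x}W_1(x,Y^n(x))$$
is $k$-Lipschitz and converges pointwise to the corresponding mapping $S$. Since each $\varphi_i$ is linear and injective, (4.1) is equivalent to $x=S(x)$, $y=Y(x)$. So it has a unique solution $(x,y)$, and
$$\|x_{n+1}-x\|\le\big(1-\alpha_n(1-k)\big)\|x_n-x\|+\alpha_n\|S^n(x)-S(x)\|.$$
The last norm tends to zero and $\sum\alpha_n=\infty$, so $x_n\to x$ (see Liu [7]). Then $y_n=Y^n(x_n)\to y$. □

By Theorems 3.1 and 3.3, we have the following corollary.

**Corollary 4.3.** *Let (A1)–(A5) hold. Suppose that $X$ is a real $L^p$ space with $p\ge15$ or $1<p\le15/14$, or that $X$ is any real Banach space, $q_1\le1$ and $\beta_1\le5q_1/4$. If (4.2) holds with $\Lambda=\sqrt{1-2q_1+\beta_1^2}$, then the conclusions of Theorem 4.2 hold.*

When $s_1=s_2=0$, this is the criterion of [1, Corollary 4.3] with $p-1$ replaced by $1$. Some restriction on the space or on $g_1$ is necessary, as we now show.

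**Example 4.4.** *There are a finite-dimensional 2-uniformly smooth space and data satisfying (A1)–(A5), such that (4.2) holds with $\sqrt{1-2q_1+\beta_1^2}$ in place of $\Lambda$, but Iterative Algorithm 4.1 with $\alpha_n=1$ has an orbit with $\|x_n\|\to\infty$.*

*Proof.* The proof of Theorem 3.2 gives a finite-dimensional space $X_0$, a linear $A_0\in\mathcal G_{X_0}(q,\beta)$ and a unit vector $v$ such that $R=\sqrt{1-2q+\beta^2}<1$ and $\Lambda_0=\|v-A_0v\|>R$. The spectral radius of $I-A_0$ is at most $R$, since each eigenvalue of $A_0$ has real part at least $q$ and modulus at most $\beta$.

Let $z=q+i\sqrt{\beta^2-q^2}$, so that $|1-z|=R$. On the real space $X=X_0\times\mathbb C\times\mathbb C$, put
$$\|(u,s,t)\|=\max\{\|u\|+|s|,|t|\},\qquad A=A_0\oplus z\oplus z,\qquad B=I-A.$$
Then $A\in\mathcal G_X(q,\beta)$ by Lemma 2.4. With $L=1-R$, we construct a chain
$$x_0=(0,0,1),\qquad x_{n+1}=Bx_n+d_n,\qquad\|d_n\|\le L\|x_n\|.$$
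To *push* a complex coordinate by $r$ means to increase its modulus by $r$ after applying $B$.

First push both $s$ and $t$ by $L$ for many steps, so that $|t|=1$ and $|s|$ is close to $1$. At the next step, add $Lv$ to $u$ instead of pushing $s$. Then push both coordinates once more. Now $\|u\|+|s|$ is close to
$$L\Lambda_0+R^2+L=1+L(\Lambda_0-R)>1.$$
Pushing $t$ by $L\|x_n\|$ gives $|t|=\lambda'>1$. From then on, push only $t$, by $L\lambda'$. Then $u,s\to0$, while $t$ rotates on the circle of radius $\lambda'$ and returns arbitrarily close to $\lambda'$.

Fix $\lambda$ with $\max\{1,R\lambda'\}<\lambda<\lambda'$. Since $\lambda-R\lambda'<L\lambda'$, for a suitable large $N$ we can end the chain at $x_N=\lambda x_0$ with $\|d_{N-1}\|<L\|x_{N-1}\|$. Reduce all the earlier ratios $\|d_n\|/\|x_n\|$ slightly, and adjust the last step. By continuity, all $N$ inequalities become strict.

Next, approximate the norm by one of the form $(\sum_l|f_l(x)|^p)^{1/p}$, with finitely many linear functionals $f_l$ and $p\ge2$. Such a norm is 2-uniformly smooth. The constants $q,\beta$ deteriorate arbitrarily little. For $q$, this follows by fixing a small $h>0$ in the inequalities $\|I-hA\|\le1-hq+O(h^2)$ and $[Ax,x]\ge(1-\|I-hA\|)\|x\|^2/h$, the second of which holds in every norm. We obtain $q_1,\beta_1,L'$ such that
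$$A\in\mathcal G_X(q_1,\beta_1),\qquad\|d_n\|\le L'\|x_n\|,\qquad\sqrt{1-2q_1+\beta_1^2}+L'<1.$$
Extend the chain by $x_{n+N}=\lambda x_n$. For small $\varepsilon>0$, put
$$\Psi_n(x)=\frac{\max\{\|x\|-\varepsilon\|x_n\|,0\}}{(1-\varepsilon)\|x_n\|}\,d_n.$$
Then $\Psi_n$ is $L'/(1-\varepsilon)$-Lipschitz and $\Psi_n(x_n)=d_n$. For each fixed $x$, we have $\Psi_n(x)=0$ for all large $n$.

Take $g_1=A$, $g_2=H_i=N_i=\varphi_i=I$, $F_i=0$, $\rho_i=1$, $\eta_i(u,v)=u-v$ and $M_2^n=M_2=0$. Let $M_1^n(u,x)=X$ if $u=\Psi_n(x)$, and let it be empty otherwise. Define $M_1$ in the same way with $0$ in place of $\Psi_n(x)$.

Then $J^n_{1,x}\equiv\Psi_n(x)$ and $W_i=0$. So (A1)–(A5) hold with $s_1=L'/(1-\varepsilon)$, $s_2=\zeta_i'=0$ and arbitrarily large $\lambda_i$. The required inequalities hold for small $\varepsilon$ and large $\lambda_i$. The algorithm reads $x_{n+1}=Bx_n+\Psi_n(x_n)$, and it follows the unbounded chain. □

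**Remark 4.5.** *We have not determined the set of all $p$ with $c(L^p)=1$, and we do not claim that $15$ is optimal. The best replacement for $5/4$ in Theorem 3.3 lies in $[5/4,\sqrt2]$. Theorem 3.2 concerns the one-step estimate (1.1). It does not decide whether the convergence statement of Corollary 4.3 holds in $L^p$ for $p$ close to $2$.*
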